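\documentclass[10pt]{article}
\usepackage{geometry,amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bS}{\boldsymbol{\Sigma}}
\newcommand{\bP}{\boldsymbol{\Psi}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dist}{\operatorname{dist}}

\title{Sharp Differential Privacy Conditions\\for Matrix-Valued Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The MVG mechanism of Chanyaswad, Dytso, Poor and Mittal answers a
matrix-valued query with Gaussian noise of covariance $\bP\otimes\bS$. Its
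exact privacy condition is now known, and it leaves no benefit to
directional noise. In this work, we ask how much privacy the same covariance
can provide when the noise need not be Gaussian. We present an explicit
noise, costing one extra exponential random variable, whose privacy is given
by reverse water-filling on the spectrum of $(\bP\otimes\bS)^{-1}$. It can
reduce the covariance of the exactly calibrated Gaussian mechanism by a
factor of order $\ln(1/\delta)$, and it allows $\delta=0$. We prove that its
privacy condition is optimal among all noise distributions, including the
leading constant. For a query with arbitrary structure, we then determine
the privacy attainable by altering MVG noise on a rare event: to leading
order, it is the largest Gaussian width of about $1/\delta$ neighboring
differences. As applications, we match recent lower bounds for the pure
private release of moment tensors, and we lower the leading constant for
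pure private continual counting.
\end{abstract}

\section{Introduction}

A basic way to release a matrix $f(\bX)\in\R^{m\times n}$ privately is to add
noise to it. Chanyaswad et al.\ \cite{mvg} proposed matrix-variate Gaussian
(MVG) noise with row covariance $\bS$ and column covariance $\bP$. Let $s$ be
the Frobenius sensitivity of $f$, let $\lambda_1\ge\dots\ge\lambda_{mn}$ be
the eigenvalues of $s^2(\bP\otimes\bS)^{-1}$, and let $\mu=\sqrt{\lambda_1}$.
Their main theorem guarantees $(\epsilon,\delta)$-differential privacy when
$\|\lambda\|_2$ is below a threshold that decays polynomially in $mn$. They
read this as a \emph{precision budget} to be divided among directions.

For Gaussian noise, the question has since been closed \cite{bw,imgm}. The
necessary and sufficient condition is
\begin{equation}\label{eq:gauss}
\Phi(\mu/2-\epsilon/\mu)-e^{\epsilon}\Phi(-\mu/2-\epsilon/\mu)\le\delta,
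\end{equation}
where $\Phi$ is the normal distribution function. For fixed $\epsilon$ and
$\delta\to0$, it reads $\mu\sqrt{2\ln(1/\delta)}\le(1+o(1))\epsilon$. Only
$\lambda_1$ appears, so extra noise in one direction buys nothing in another.

We show that this is a limitation of the Gaussian distribution. Put
$L=\ln(\mu/\delta)$, and define $\theta_L$ and $W_L$ by
\begin{equation}\label{eq:water}
\sum_i\ln_+\frac{\lambda_i}{\theta_L}=2L,\qquad
W_L=\Big(\sum_i(\lambda_i-\theta_L)_+\Big)^{1/2},
\end{equation}
where $\ln_+=\max(\ln,0)$. For $\delta=0$, take $L=\infty$ and $\theta_L=0$.
Let $\epsilon^*$ be the infimum of the values of $\epsilon$ that a noise of
covariance $\bP\otimes\bS$ can guarantee, at the given $\delta$, for all
queries of sensitivity $s$. Our main result is that
\begin{equation}\label{eq:main}
W_L-c\mu-\tfrac92\mu^2\ \le\ \epsilon^*\ \le\ W_L+\sqrt2\,\mu+\tfrac12\mu^2
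\end{equation}
for all $m,n,\bS,\bP$ and $0\le\delta<\mu$, with an absolute constant $c$.

Our contributions are the following.
\begin{itemize}
\item We introduce the \emph{Matrix-Variate Gaussian--Laplace (MVGL)
mechanism}, which attains the upper bound in \eqref{eq:main}
(Theorem~\ref{thm:up}).
\item We prove the lower bound for every noise distribution
(Theorem~\ref{thm:low}). This identifies the true precision budget
(Corollary~\ref{cor:budget}).
\item For an arbitrary structured query, we give upper and lower bounds with
the same leading term for noise close to MVG noise
(Theorems~\ref{thm:sup} and~\ref{thm:slow}).
\item We give the optimal pure private tensor mechanism whose existence was
left open in \cite{dnm}. We also reduce the constant $0.0778$ of \cite{ak}
for continual counting to $0.0675$ (Section~\ref{sec:app}).
\end{itemize}

\section{Prior Works}

\subsection{Basic Mechanisms}

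\subsubsection{Gaussian Noise}
Condition \eqref{eq:gauss} is due to Balle and Wang \cite{bw}. Yang et
al.\ \cite{imgm} carried it over to MVG noise and concluded that i.i.d.\ noise
is the best Gaussian choice. Nikolov and Tang \cite{nt} optimize the Gaussian
covariance for a given data domain.

\subsubsection{Spherical Noise}
The $K$-norm mechanism \cite{ht} gives pure privacy. Its Euclidean case can
beat Gaussian noise also when $\delta>0$ \cite{jky}. Dong et al.\ \cite{dsz}
relate privacy to accuracy through a central limit theorem and the
Cram\'er--Rao bound. The closest converse to ours is that of Wei et
al.\ \cite{wbp}, who show that Gaussian noise is optimal in mean squared error
when a small $\delta$ is fixed and the dimension tends to infinity. Like them,
we use random directions and a supporting line. Theorem~\ref{thm:low} holds in
each finite dimension and for each covariance, including those for which
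Gaussian noise is far from optimal.

\subsubsection{Hybrid and Non-Identical Noise}
Huber densities \cite{huber}, independent Laplace noise with unequal scales
\cite{mk}, and scalar mixtures of shifted Gaussians \cite{lsw} have all been
used for privacy. Our constructions are multivariate relatives of these. The
representation of Laplace noise as a Gaussian with exponential variance is
classical \cite{am}. Formula \eqref{eq:water} is the reverse water-filling of
rate--distortion theory \cite[Ch.~10]{ct}.

\subsection{Derived Mechanisms}
Purification \cite{pur} converts approximate privacy to pure privacy by
randomized post-processing. We modify the noise density directly.
Perturb-and-project methods \cite{dnm} and factorization mechanisms
\cite{fhu,ak} are built on an additive noise, and our applications come from
supplying them with a better one.

\section{Background}

\subsection{Matrix-Valued Query}
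We identify $\R^{m\times n}$ with $\R^d$, where $d=mn$, and write $|\cdot|$ for
the Frobenius norm. The sensitivity is $s=\sup|f(\bX_1)-f(\bX_2)|$ over
neighboring datasets, and we assume $0<s<\infty$. The matrices $\bS,\bP$ are
positive definite, and $\bC=\bP\otimes\bS$. Throughout, $G$ is a standard
Gaussian vector with density $\varphi$, so that MVG noise is $\bC^{1/2}G$.

\subsection{$(\epsilon,\delta)$-Differential Privacy}
\begin{defn}
Let $K=-K\subset\R^d$ and $\epsilon,\delta\ge0$. A noise $Z$ is
\emph{$(\epsilon,\delta)$-private for $K$} if
$\Pr[Z+x\in A]\le e^\epsilon\Pr[Z\in A]+\delta$ for all $x\in K$ and all
measurable $A$.
\end{defn}
The mechanism $f(\bX)+Z$ is $(\epsilon,\delta)$-differentially private exactly
when $Z$ is private for the set of neighboring differences of $f$. Since
$K=-K$, the roles of $Z$ and $Z+x$ may be exchanged.

For positive densities $p,q$ and $\ell=\ln(p/q)$, put
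$\mathsf H_\epsilon(p\|q)=\int(p-e^\epsilon q)_+=\E_p(1-e^{\epsilon-\ell})_+$.
This is the least $\delta$ with $p(A)\le e^\epsilon q(A)+\delta$ for all $A$.
For every $u>0$,
\begin{equation}\label{eq:hs}
\mathsf H_\epsilon(p\|q)\le\E_p(\ell-\epsilon)_+\le u^{-1}\E_pe^{u(\ell-\epsilon)} .
\end{equation}
The last step is the usual passage through R\'enyi divergence \cite{mir}.

\subsection{Relevant Theorems}
We use two standard facts \cite[Chs.~3 and 10]{blm}. By the \emph{Gaussian
Poincar\'e inequality}, $\operatorname{Var}h(G)\le\nu^2$ for a $\nu$-Lipschitz
$h$, and hence $\E(h(G)-\E h(G))_+\le\nu/2$. By \emph{Gaussian isoperimetry},
$\Pr[G\in D]\ge1/2$ implies $\Pr[\dist(G,D)>r]\le1-\Phi(r)$ for $r\ge0$.

\begin{lem}\label{lem:water}
For $0<L<\infty$,
\begin{equation}\label{eq:var}
W_L^2=\max\Big\{\sum_i\lambda_i(1-e^{-y_i}):\ y_i\ge0,\ \sum_iy_i\le2L\Big\}.
\end{equation}
Hence $W_L^2\le2L\mu^2$, and $aW_L^2\le W_{aL}^2\le W_L^2$ for $0<a\le1$. If
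$L\ge1$ and $S_L=\sum_{i\le\min(d,\lceil2L\rceil)}\lambda_i$, then
$0.4\,S_L\le W_L^2\le S_L$.
\end{lem}
\begin{proof}
The program is concave, and $y_i=\ln_+(\lambda_i/\theta_L)$ satisfies its
optimality conditions with multiplier $\theta_L$. The bounds by $2L\mu^2$ and
$S_L$ follow from $1-e^{-y}\le\min(1,y)$. For the lower bounds, scale the
optimizer by $a$, or take $y_i=2/3$ for $i\le\lceil2L\rceil$.
\end{proof}

\section{MVGL Mechanism: Optimal Privacy for a Given Covariance}

\subsection{Definitions}
\begin{defn}[MVGL mechanism]\label{def:mvgl}
Let $0\le\delta<\mu$, and write $W=W_L$ and $\theta=\theta_L$. Set
\[
\eta=\frac{\mu}{\sqrt2},\qquad\kappa=\eta(W+\theta)+\mu^2-\theta,\qquad
b_i=\frac{(\lambda_i-\theta)_+}{\kappa}\in[0,1).
\]
Let $T$ be exponential with mean one and independent of $G$. The mechanism
returns $f(\bX)+Z$, where the coordinates of $Z$ in the eigenbasis of $\bC$ are
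\begin{equation}\label{eq:noise}
Z_i=s\sqrt{\frac{1-b_i+b_iT}{\lambda_i}}\;G_i .
\end{equation}
\end{defn}
All coordinates share the same $T$. The noise has mean zero and covariance
exactly $\bP\otimes\bS$.

\subsection{Differential Privacy Analysis for General Matrix-Valued Query}

\begin{thm}\label{thm:up}
The MVGL mechanism is $(\epsilon,\delta)$-differentially private if
\[
W_L+\sqrt2\,\mu+\theta_L/2\le\epsilon .
\]
In particular, for $\delta=0$ it suffices that
$s\sqrt{\operatorname{tr}\bS^{-1}\operatorname{tr}\bP^{-1}}+\sqrt2\,\mu\le\epsilon$.
\end{thm}
\begin{proof}
We may take $s=1$ and $\epsilon=W+2\eta+\theta/2$. Fix $|x|\le1$, and let $P_t$
be the law of $Z$ given $T=t$.

\emph{Reduction to two Gaussians.} It suffices to prove that, for all $A$,
\begin{equation}\label{eq:two}
P_0(A)\le e^{\epsilon-\eta}P_\eta(A-x)+\delta .
\end{equation}
Indeed, adding independent Gaussian noise with variances $tb_i/\lambda_i$ to
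both sides gives $P_t(A)\le e^{\epsilon-\eta}P_{t+\eta}(A-x)+\delta$. Therefore
\[
\Pr[Z\in A]\le e^{\epsilon}\int_0^\infty e^{-(t+\eta)}P_{t+\eta}(A-x)\,dt+\delta
\le e^\epsilon\Pr[Z+x\in A]+\delta .
\]

The variances of $P_0$ and $P_\eta$ are $v_i$ and $v_i+\xi_i$, where
$v_i=(1-b_i)/\lambda_i$ and $\xi_i=\eta b_i/\lambda_i$. Since
$1-b_i\ge\eta(W+\theta)/\kappa$,
\begin{equation}\label{eq:trace}
\sum_i\ln(1+\xi_i/v_i)\le\sum_i\frac{\eta b_i}{1-b_i}\le\frac{W^2}{W+\theta}.
\end{equation}
Let $\ell$ be the log density ratio of $P_0$ to $P_\eta$ shifted by $x$.

\emph{The case $\delta=0$.} Here every $\xi_i$ equals $1/(W+2\eta)$. Maximizing
a quadratic in each coordinate gives
\[
\sup\ell=\frac12\sum_i\ln(1+\xi_i/v_i)+\sum_i\frac{x_i^2}{2\xi_i}
\le W+\eta=\epsilon-\eta ,
\]
which proves \eqref{eq:two}.

\emph{The case $\delta>0$.} Put $u=(W+2\eta)/\theta$ and $\alpha=1+u$. Gaussian
integration gives
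\[
\ln\E_{P_0}e^{u\ell}=\frac{\alpha u}2\sum_i\frac{x_i^2}{v_i+\alpha\xi_i}
+\frac\alpha2\sum_i\ln\Big(1+\frac{\xi_i}{v_i}\Big)
-\frac12\sum_i\ln\frac{v_i+\alpha\xi_i}{v_i}.
\]
Since $\alpha\eta-1=\kappa/\theta$, we have
$v_i+\alpha\xi_i=\max(1/\lambda_i,1/\theta)$. So the first term is at most
$u\alpha\theta/2=u(W+2\eta+\theta)/2$. The second is at most $uW/2$, by
\eqref{eq:trace} and $\alpha/u\le(W+\theta)/W$. The third, with its sign, is at
most $-L$, because $v_i\le1/\lambda_i$. The total is at most
$u(\epsilon-\eta)-L$. Finally $1/u\le\mu$, as $\theta\le\mu^2$. Thus
\eqref{eq:hs} gives \eqref{eq:two} with error $\mu e^{-L}=\delta$.
\end{proof}

\begin{rem}
Unlike \cite[Theorem~2]{mvg}, the theorem needs no bound on $|f(\bX)|$. Such a
bound cannot help an additive mechanism in the worst case, since a query with
values in the ball of radius $s/2$ can already have every difference of norm
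at most $s$.
\end{rem}

\subsection{Optimality for General Matrix-Valued Query}
The converse tests the noise against random cones. For $k\ge2$, let
$F_k(\phi)=\int_0^\phi\sin^{k-2}\big/\int_0^\pi\sin^{k-2}$ be the measure of a
cap of angle $\phi$ on the unit sphere of $\R^k$.

\begin{lem}\label{lem:cone}
Let $0<\phi<\pi/2$, let $\bu$ be uniform on that sphere, and let
$\Gamma_{\bu}=\{y\ne0:\angle(y,\bu)<\phi\}$. Then
\begin{equation}\label{eq:cap}
F_k(\phi)\ge\frac{\sin^k\phi}{\pi\sqrt{2+k\cos^2\phi}} .
\end{equation}
Moreover, if $a,\rho>0$, $|z|\le\rho$ and $t=a/\rho$, then
\begin{equation}\label{eq:shift}
\Pr[z+a\bu\in\Gamma_{\bu}]\ge F_k(\phi)\exp\{(k-1)(t\cos\phi-2t^2)\}.
\end{equation}
\end{lem}
\begin{proof}
Substitute $\sin^{k-1}\omega=e^{-y}\sin^{k-1}\phi$, so that
$\cos^2\omega\le\cos^2\phi+2y/(k-1)$. By Jensen's inequality,
\[
\int_0^\phi\sin^{k-2}\omega\,d\omega
=\frac{\sin^{k-1}\phi}{k-1}\int_0^\infty\frac{e^{-y}dy}{\cos\omega}
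\ge\frac{\sin^{k-1}\phi}{(k-1)\sqrt{\cos^2\phi+2/(k-1)}} .
\]
Also $\int_0^\pi\sin^{k-2}\le\pi/\sqrt{k-1}$. This is immediate for $k=2,3$,
and follows for $k\ge4$ from $\cos y\le e^{-y^2/2}$ on $[-\pi/2,\pi/2]$. This
proves \eqref{eq:cap}.

If $\omega=\angle(z,\bu)$, the event in \eqref{eq:shift} is
$|z|\sin(\omega-\phi)<a\sin\phi$. (It is certain if $z=0$.) Its probability is
at least $F_k(\phi)$, which settles the case $t\ge1/2$. For $t<1/2$, the
probability is at least $F_k(\phi+\psi)$, where $\psi=\arcsin(t\sin\phi)$. The
function $F_k(\omega)/\sin^{k-1}\omega$ increases on $(0,\pi)$, as
differentiation and $(k-1)\cos\omega\int_0^\omega\sin^{k-2}\le\sin^{k-1}\omega$
show. Hence
\[
F_k(\phi+\psi)/F_k(\phi)\ge(\cos\psi+t\cos\phi)^{k-1}\ge(1+y)^{k-1},
\qquad y=t\cos\phi-t^2 .
\]
Since $|y|\le t<1/2$, we have $\ln(1+y)\ge y-y^2\ge t\cos\phi-2t^2$.
\end{proof}

\begin{thm}\label{thm:low}
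There is an absolute constant $c$ with the following property. Let
$0\le\delta<\mu$. If $\E ZZ^T\preceq\bP\otimes\bS$ and $Z$ is
$(\epsilon,\delta)$-private for the ball of radius $s$, then
\[
\epsilon\ge W_L-c\mu-\tfrac92\mu^2 .
\]
\end{thm}
\begin{proof}
Take $s=1$ and work in the eigenbasis of $\bC$. We may assume $\delta>0$, since
$W_L\to W_\infty$. Choose an absolute constant $c_1\ge1$ such that
\begin{equation}\label{eq:c1}
\big(1+(2L)^{1/4}\ln(4L)\big)\ln\big(\pi\sqrt{2+2L}\big)\le c_1\sqrt L
\qquad\text{for all }L\ge1,
\end{equation}
and let $c=\sqrt2(c_1+1)+4$. If $L\le c_1^2$, then $W_L\le c\mu$ and there is
nothing to prove. Otherwise put
\[
L'=L-c_1\sqrt L,\qquad\vartheta=\max(\theta_{L'},\mu^2/L),\qquad
U^2=\sum_i(\lambda_i-\vartheta)_+ .
\]
We have $U^2\ge W_{L'}^2-2\mu^2$. This is trivial if $\vartheta=\theta_{L'}$.
Otherwise it follows from \eqref{eq:var} and
$\lambda(1-e^{-y})\le(\lambda-\vartheta)_++\vartheta y$. By
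Lemma~\ref{lem:water}, $W_{L'}\ge(L'/L)W_L\ge W_L-\sqrt2c_1\mu$. So it suffices
to prove $\epsilon\ge U-4\mu-\frac92\mu^2$, and we may assume $U\ge4\mu$. Then
$h=\sqrt{\mu/U}$ lies in $[(2L)^{-1/4},1/2]$.

\emph{The blocks.} For $\lambda_i>\vartheta$, write
$\lambda_i=\vartheta\cosh^2t_i$ with $t_i>0$. For $j\ge0$, let block $j$ consist
of the indices with $jh/2\le t_1-t_i<(j+1)h/2$. Since $t_1\le\ln(2\sqrt L)$, at
most $1+(2L)^{1/4}\ln(4L)$ blocks are nonempty. Consider such a block, with
size $k_j$, extreme eigenvalues $\lambda_-\le\lambda_+$, arithmetic mean $A_j$
and harmonic mean $\bar\lambda_j$. Convexity of $\cosh^2$ gives
$\lambda_+-\lambda_-\le h\sqrt{\lambda_+(\lambda_+-\vartheta)}$. Averaging
$1/\lambda\le(\lambda_++\lambda_--\lambda)/(\lambda_+\lambda_-)$ over the block
gives
\[
A_j-\bar\lambda_j\le\frac{\lambda_+-A_j}{\lambda_++\lambda_--A_j}(A_j-\lambda_-)
\le\frac{\lambda_+-\lambda_-}{\lambda_+}\cdot
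\frac{\lambda_+-\lambda_-}{\lambda_+-\vartheta}(A_j-\vartheta)
\le h^2(A_j-\vartheta).
\]
Also $\bar\lambda_j-\vartheta\le\vartheta\sinh^2(t_1-jh/2)\le\mu^2e^{-jh}$. Using
$(k-1)^2/k\ge k-2$, we obtain
\[
B^2:=\sum_j\frac{(k_j-1)^2}{k_j}(\bar\lambda_j-\vartheta)
\ge(1-h^2)U^2-2\mu^2(1+1/h)\ge U^2-3\mu U .
\]
Thus $B\ge U-3\mu$. Blocks of size one contribute nothing to $B$, and we
discard them.

\emph{The test.} Define $\phi_j\in(0,\pi/2)$ by
$\sin^2\phi_j=\vartheta/\bar\lambda_j$, and let $P=\prod_jF_{k_j}(\phi_j)$. The
harmonic mean is at most the geometric mean, so
\[
\sum_jk_j\cos^2\phi_j\le\sum_jk_j\ln(\bar\lambda_j/\vartheta)\le2L' .
\]
By \eqref{eq:cap} and \eqref{eq:c1}, $P\ge e^{-L}$, that is, $\delta/P\le\mu$.

Let $r_j^2=k_j/\bar\lambda_j$ and $a_j=(k_j-1)\cos\phi_j/(Br_j)$, so that
$\sum a_j^2=1$. Draw independent uniform directions $\bu_j$ in the blocks.
Apply privacy to the unit shift $(a_j\bu_j)_j$ and to the event that each block
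lies in its cone $\Gamma_{\bu_j}$ of angle $\phi_j$. Write $Z^{(j)}$ for block
$j$ of $Z$, and $\rho_j=\max(|Z^{(j)}|,2r_j/3)$. Averaging over the directions
and using \eqref{eq:shift} gives
\begin{equation}\label{eq:test}
e^\epsilon P+\delta\ge P\;\E\exp\Big\{\sum_j(k_j-1)
\Big(\frac{a_j\cos\phi_j}{\rho_j}-\frac{2a_j^2}{\rho_j^2}\Big)\Big\}.
\end{equation}

\emph{The terms combined.} We have $\E|Z^{(j)}|^2\le r_j^2$, and
$\min(1/y,3/2)\ge(3-y^2)/2$ for $y\ge0$. Hence $\E[1/\rho_j]\ge1/r_j$. Also
$2(k_j-1)/\rho_j^2\le\frac92\mu^2$. By Jensen's inequality, the expectation in
\eqref{eq:test} is at least $\exp(B-\frac92\mu^2)$. Therefore
$\epsilon+\mu\ge\ln(e^\epsilon+\delta/P)\ge U-3\mu-\frac92\mu^2$.
\end{proof}

\subsection{Comparative Analysis}
The condition of \cite[Theorem~2]{mvg} implies
$d^{1/4}\zeta(\delta)\|\lambda\|_2^{1/2}\le\epsilon$, where their parameter
$\zeta(\delta)$ is at least $d$. By Cauchy--Schwarz, it forces
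$W_\infty\le\epsilon/d$. Theorem~\ref{thm:up} needs only
$(1+\sqrt2)W_\infty\le\epsilon$. So \emph{every covariance admitted there can be
divided by $(mn)^2/6$, with $\delta$ replaced by zero}. The next examples
compare with the later results.

\begin{example}[Decaying spectrum]
Let $\bP=\bS$, with the eigenvalues of $\bS^{-1}$ proportional to
$1,2^{-2},3^{-2},\dots$. Then $W_\infty\le\pi^2\mu/6$, so $\mu=\epsilon/3.06$
gives pure privacy in every dimension. The exact Gaussian condition
\eqref{eq:gauss} requires a covariance of this shape to be larger by the factor
$(0.21\ldots+o(1))\ln(1/\delta)$, in every direction, as $\delta\to0$.
\end{example}

\begin{example}[Flat spectrum]
Fix $\epsilon>0$, and let $d\to\infty$ and $\delta\to0$ at \emph{any} relative
rate. The least value of $\E|Z|^2$ among noises that are private for the ball
of radius $s$ is
\[
(1+o(1))\,\frac{s^2d^2\,(1-\delta^{2/d})}{\epsilon^2}.
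\]
Indeed, a random rotation preserves privacy and makes $\E ZZ^T$ a multiple of
$\bI$. For such a covariance, $\E|Z|^2=ds^2/\mu^2$ and
$W_L^2=\mu^2d(1-e^{-2L/d})$. Take $\mu=a\epsilon/\sqrt{d(1-\delta^{2/d})}$ with
$a$ fixed. Then $\mu\to0$, $L\sim\ln(1/\delta)$ and $W_L\to a\epsilon$.
Theorem~\ref{thm:up} admits every $a<1$, and Theorem~\ref{thm:low} excludes
every $a>1$. In particular, the first-order optimality of Gaussian noise, proved
in \cite{wbp} for fixed $\delta$, persists exactly when $\ln(1/\delta)=o(d)$.
\end{example}

\section{Directional Noise and the Precision Budget}

The quantity that can be divided among directions is the sum $S_L$ of the
$\lceil2L\rceil$ largest precisions.

\begin{cor}\label{cor:budget}
Let $0<\epsilon\le1$ and $0\le\delta\le\min(\epsilon/4,\mu/e)$. For some noise
of covariance $\bP\otimes\bS$ to be $(\epsilon,\delta)$-private for the ball of
radius $s$, it is sufficient that $S_L\le\epsilon^2/9$ and necessary that
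$S_L\le c'\epsilon^2$, where $c'$ is an absolute constant.
\end{cor}
\begin{proof}
Sufficiency follows from Theorem~\ref{thm:up}, since $W_L^2$, $\mu^2$ and
$\theta_L$ are at most $S_L$. For necessity, take $s=1$. Applying privacy to a
set and to its complement bounds the total variation distance between $Z_1$
and $Z_1+1$ by $Q=(e^\epsilon-1+2\delta)/(e^\epsilon+1)\le\min(0.6,\epsilon)$.
So each half-open unit interval has probability at most $Q$ under $Z_1$.
Chebyshev's inequality gives $(1+4/\mu)Q\ge3/4$, and hence $\mu\le27\epsilon$.
Now apply Theorem~\ref{thm:low} and Lemma~\ref{lem:water}.
\end{proof}

If constant factors are ignored, sufficiency can also be obtained by putting
Laplace noise on the leading directions and Gaussian noise on the rest. The
MVGL mechanism is what gives the leading constant in \eqref{eq:main}.

\section{Differential Privacy for Structured Matrix-Valued Query}

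The second privacy theorem of \cite{mvg} treats positive semi-definite queries.
We now allow any structure. Let $K$ be the closure of the set of whitened
differences $\bC^{-1/2}(f(\bX_1)-f(\bX_2))$ over neighboring datasets, and let
$\nu=\max_{x\in K}|x|\le\mu$. MVG noise is private exactly when \eqref{eq:gauss}
holds with $\nu$ in place of $\mu$, so it uses only the radius of $K$.

\subsection{Definitions}
\begin{defn}
For $0<\delta\le\nu$, let $M=\lceil\nu/\delta\rceil$ and
\[
w_\delta(K)=\max_{x_1,\dots,x_M\in K}\E\max_{i\le M}\ip G{x_i}.
\]
Let $w_0(K)=\E\max_{x\in K}\ip Gx$ be the Gaussian width of $K$.
\end{defn}
We have $w_\delta(K)\le\min\{w_0(K),\nu\sqrt{2\ln M}\}$, and the second
quantity is the leading privacy cost of MVG noise. The next lemma builds a
multivariate Huber density. We write $\Pi_D$ for projection onto $D$.

\begin{lem}\label{lem:huber}
Let $D_0$ be closed and convex with $\Pr[G\in D_0]\ge1/2$. Let $t\ge1$,
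$D=\{z:\dist(z,D_0)\le t\}$ and $V(z)=\frac12(|z|^2-\dist(z,D)^2)$. Then
$\nabla V=\Pi_D$, which is $1$-Lipschitz, and the density $p\propto e^{-V}$
exists and satisfies
\begin{equation}\label{eq:close}
p\ge(1-\tfrac12e^{-t^2/2})\,\varphi,\qquad
\E_pZZ^T\preceq(1+4te^{-t^2/2})\,\bI .
\end{equation}
\end{lem}
\begin{proof}
The first claim holds because $\frac12\dist(z,D)^2$ has gradient $z-\Pi_Dz$. Let
$g$ be a standard normal variable with density $\varphi_1$, and let
$R=\dist(G,D)$. By isoperimetry, $\Pr[R>r]\le\Pr[g>t+r]$ for $r\ge0$. We have
$p=\varphi\,e^{\dist(\cdot,D)^2/2}/\Omega$, where
\[
1\le\Omega=\E e^{R^2/2}\le1+\int_0^\infty e^{r^2/2}\varphi_1(t+r)\,dr
=1+\varphi_1(t)/t .
\]
This gives the first bound. For a unit vector $y$, the events of a given
probability that carry the most of $\ip Gy^2$ are its upper level sets. Hence
$\E[\ip Gy^2;R>r]\le2\E[g^2;g>t+r]$. Integrating against $re^{r^2/2}dr$ gives
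\[
\E_p\ip Zy^2\le1+2\varphi_1(t)\int_0^\infty(t+r)^2e^{-tr}dr
\le1+10t\varphi_1(t)\le1+4te^{-t^2/2}.\qedhere
\]
\end{proof}

\subsection{Differential Privacy Analysis}
\begin{thm}\label{thm:sup}
Let $0\le\delta\le\nu$ and $t\ge1$. There is a symmetric noise $Z$ satisfying
\eqref{eq:close} such that $f(\bX)+\bC^{1/2}Z$ is
$(\epsilon,\delta)$-differentially private with
\[
\epsilon=w_\delta(K)+(t+2)\nu+\nu^2/2 .
\]
For $\delta=0$, one may take $\epsilon=w_0(K)+(t+1)\nu$.
\end{thm}
By \eqref{eq:close}, this mechanism can be coupled to equal the MVG mechanism
with probability at least $1-\frac12e^{-t^2/2}$.
\begin{proof}
Write $w=w_\delta(K)$.

\emph{The case $\delta=0$.} Take $D_0=\{y:\max_{x\in K}\ip yx\le w+\nu\}$. By the
Poincar\'e and Cantelli inequalities, $\Pr[G\in D_0]\ge1/2$. In
Lemma~\ref{lem:huber}, $\nabla V$ takes values in $D$. Hence
$|V(z+x)-V(z)|\le w+(t+1)\nu$ for all $z$ and all $x\in K$.

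\emph{The case $\delta>0$, on average.} For a density $p$, put
$\delta_p(x)=\mathsf H_\epsilon(p\|p(\cdot+x))$. Fix a probability measure $\pi$
on $K$. We first find $p$ satisfying \eqref{eq:close} with
$\int\delta_p\,d\pi<\delta$. Let $X_1,\dots,X_M$ be independent with law $\pi$,
and set
\[
\Xi(y)=\E\big(\max_i\ip y{X_i}-w\big)_+,\qquad D_0=\{y:\Xi(y)\le\nu\}.
\]
The function $\Xi$ is convex. Conditioning on the $X_i$ and using the
Poincar\'e inequality gives $\E\,\Xi(G)\le\nu/2$. So $\Pr[G\in D_0]\ge1/2$.

Fix $y\in D_0$, and put $q(a)=\pi\{x:\ip yx>a\}$, $Q=1-(1-q)^M$ and
$Q_*=Q(w+2\nu)$. Since $Q$ is nonincreasing and $\int_w^\infty Q=\Xi(y)\le\nu$,
we have $Q_*\le1/2$ and $\int_{w+2\nu}^\infty Q\le\nu(1-2Q_*)$. Bernoulli's
inequality gives $Mq\le Q/(1-Q)$. Therefore
\begin{equation}\label{eq:tail}
\int(\ip yx-w-2\nu)_+\,d\pi(x)=\int_{w+2\nu}^\infty q
\le\frac\nu M\cdot\frac{1-2Q_*}{1-Q_*}.
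\end{equation}
The left side vanishes if $Q_*=0$, so it is always strictly less than $\delta$.

Take $p$ from Lemma~\ref{lem:huber}, and let $y(z)=\Pi_{D_0}\Pi_Dz$. For
$x\in K$,
\[
\ln\frac{p(z)}{p(z+x)}-\epsilon\le\ip{\Pi_Dz}x+\frac{\nu^2}2-\epsilon
\le\ip{y(z)}x-w-2\nu .
\]
Now \eqref{eq:hs}, \eqref{eq:tail} and Fubini's theorem give
$\int\delta_p\,d\pi<\delta$.

\emph{The case $\delta>0$, for all neighbors.} The densities satisfying
\eqref{eq:close} form a convex set $\mathcal P$. The quantity $\delta_p(x)$ is
convex in $p$. It is continuous in $x$, because translation is continuous in
$L^1$. Suppose that no $p\in\mathcal P$ has $\max_K\delta_p<\delta$. In the
space of continuous functions on $K$, the convex set
$\{u:u\ge\delta_p\text{ for some }p\in\mathcal P\}$ is then disjoint from the
open convex set $\{u:\max u<\delta\}$. By the Hahn--Banach and Riesz theorems,
a nonzero measure $\pi$ separates them. The second set is closed downward, so
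$\pi$ may be taken to be a probability measure. Then
$\int\delta_p\,d\pi\ge\delta$ for all $p\in\mathcal P$, contradicting the
previous step. Hence a private $p\in\mathcal P$ exists. As $K=-K$, we may
replace it by $(p(z)+p(-z))/2$.
\end{proof}

\subsection{Optimality}
\begin{thm}\label{thm:slow}
Let $0\le\delta\le\nu$ and $w=w_\delta(K)$, and let $Z$ be
$(\epsilon,\delta)$-private for $K$.
\begin{enumerate}
\item[(a)] If $Z$ is within total variation distance $1/2$ of $G$, then
$\epsilon\ge w-6\sqrt{w(\nu+\nu^2)}-4\nu$.
\item[(b)] If $\E\|Z\|\le\E\|G\|$ for every seminorm, then
$\epsilon\ge w/8-3\nu-\nu^2$.
\end{enumerate}
\end{thm}
\begin{proof}
Let $x_1,\dots,x_M$ attain $w$, and note that $M\delta\le2\nu$. (For $\delta=0$,
argue with finite subsets of $K$ and pass to the limit.) Let
$h(y)=\max_i\ip y{x_i}$. Partition $\R^d$ into the sets $A_i$ on which $i$ is
the first maximizer, and put $x^*(y)=x_i$ on $A_i$.

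Take $G$ independent of $Z$. The noise $Y=Z+\sigma G$ is also private. For an
integer $k\ge1$, iterating the definition gives
$\Pr[Y+kx_i\in A_i]\le e^{k\epsilon}(\Pr[Y\in A_i]+k\delta)$. We sum over $i$
and absorb each shift into the density of $G$. This gives
\begin{equation}\label{eq:cm}
\E\exp\Big\{\frac k\sigma\ip G{x^*(Y)}-\frac{k^2\nu^2}{2\sigma^2}\Big\}
\le\sum_i\Pr[Y+kx_i\in A_i]\le e^{k(\epsilon+2\nu)} .
\end{equation}

\emph{Part (a).} Let $H(z,v)=\E h(z+\sqrt vG)$. At $v=\sigma^2$, we have
$2\partial_vH=\sigma^{-1}\E\ip G{x^*(z+\sigma G)}$. Fix $a>0$ and put
$u(z)=H(z,2a)-H(z,a)$. Apply Jensen's inequality in \eqref{eq:cm} over $G$ and
over $v$ uniform in $[a,2a]$. We get
\[
\E e^{2ku(Z)/a}\le\exp\{k(\epsilon+2\nu)+k^2\nu^2/(2a)\}.
\]
The function $u$ is $2\nu$-Lipschitz, and
$\E u(G)=w(\sqrt{1+2a}-\sqrt{1+a})\ge wa(1-a)/2$. By the Poincar\'e and
Chebyshev inequalities, the event $u\ge wa(1-a)/2-4\nu$ has probability at
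least $3/4$ under $G$, and hence at least $1/4$ under $Z$. With
$k=\lceil1/\nu\rceil$,
\[
\epsilon\ge w(1-a)-\frac{8\nu}a-\frac{k\nu^2}{2a}-\frac{\ln4}k-2\nu
\ge w-wa-\frac{9(\nu+\nu^2)}a-4\nu .
\]
Optimizing over $a$ proves the claim.

\emph{Part (b).} For $\|z\|=\max(h(z),h(-z))$, the Poincar\'e inequality gives
$\E\|Z\|\le\E\|G\|\le w+\nu$. Also
$\sigma\ip G{x^*(Y)}=h(Y)-\ip Z{x^*(Y)}\ge\sigma h(G)-2\|Z\|$. So \eqref{eq:cm}
with $k=1$ and Jensen's inequality give
\[
\epsilon+2\nu\ge\sup_{\sigma>0}\Big(\frac w\sigma-\frac{2(w+\nu)+\nu^2/2}{\sigma^2}\Big)
=\frac{w^2}{8(w+\nu+\nu^2/4)}\ge\frac{w-\nu-\nu^2/4}8 .\qedhere
\]
\end{proof}

\section{Practical Implementation}

\subsection{Sampling the MVGL Noise}
The Kronecker product never has to be formed.
\begin{enumerate}
\item Diagonalize $\bS$ and $\bP$, with orthogonal eigenvector matrices
$\mathbf U_{\bS}$ and $\mathbf U_{\bP}$. For each entry $i=(a,b)$, set
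$\lambda_i=s^2/(\sigma_a(\bS)\sigma_b(\bP))$, where $\sigma_a,\sigma_b$ denote
eigenvalues.
\item Sort the $\lambda_i$ and solve \eqref{eq:water}, which is piecewise
linear in $\ln\theta$.
\item Draw $T$, and fill an $m\times n$ matrix $\mathbf Z$ according to
\eqref{eq:noise}.
\item Return $f(\bX)+\mathbf U_{\bS}\mathbf Z\mathbf U_{\bP}^T$.
\end{enumerate}
The cost is $O(\max\{m^3,n^3\})$, as for the affine sampler in \cite{mvg}.

\subsection{Sampling for a Finite Set of Differences}
When $K$ is finite, the bound $w_0(K)\le\nu\sqrt{2\ln|K|}$ has a counterpart with
a very simple sampler.

\begin{thm}\label{thm:fin}
Let $0<\beta<1$, $\Lambda=\ln(|K|/\beta)$ and $k=\sqrt{2\Lambda}/\nu$. Draw
independently $G$, uniform points $X_1,X_2,\ldots$ of $K$, and an integer $J\ge0$
with $\Pr[J=j]=(1-\beta)\beta^j$. Then $Z=G+k\sum_{j=1}^JX_j$ is
$(\nu\sqrt{2\Lambda},0)$-private for $K$. It has mean zero and covariance at
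most $(1+2\Lambda\beta/(1-\beta))\bI$.
\end{thm}
\begin{proof}
The density satisfies $p=(1-\beta)\varphi+\frac\beta{|K|}\sum_{x\in K}p(\cdot+kx)$.
Since $p$ is a mixture of translates of $\varphi$, the function
$\ln p(z)+|z|^2/2$ is smooth and convex. These two facts give, for $x\in K$,
\[
\Lambda\ge\ln p(z+kx)-\ln p(z)\ge k\ip{\nabla\ln p(z)}x-k^2\nu^2/2 .
\]
Thus $\ip{\nabla\ln p}x\le\nu\sqrt{2\Lambda}$ everywhere, and privacy follows by
integrating along $x$. The covariance is $\bI+k^2\,\E J\,\E X_1X_1^T$, and
$\E J=\beta/(1-\beta)$.
\end{proof}

\section{Applications}\label{sec:app}

\subsection{Application I: Covariance Matrices and Moment Tensors}
Let $f(\bX)=\frac1N\sum_{j=1}^Nx_j^{\otimes q}$, where $q\ge2$ is fixed, the
records lie in the unit ball of $\R^r$, and neighbors differ by replacing a
record. We view $f$ as an $r\times r^{q-1}$ matrix. Write $\|\cdot\|_{\rm inj}$
for the injective norm and $\|\cdot\|_*$ for its dual, the projective norm.
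D'Orsi, Novikov and McKelvie \cite{dnm} settled the case $q=2$. For higher $q$,
they proved that the three rates below are lower bounds
\cite[Theorem~1.6]{dnm}, and left a matching mechanism open.

\begin{cor}
For all $\epsilon,\tau\in(0,1]$, there is an $(\epsilon,0)$-differentially
private mechanism with the following property. If $\|f(\bX)\|_*\le\tau$, then
with probability at least $0.95$ its error $E$ satisfies
\[
\|E\|_{\rm inj}\lesssim\min\Big\{\frac r{\epsilon N},\tau\Big\},\quad
|E|\lesssim\min\Big\{\frac{r^{(q+1)/2}}{\epsilon N},\sqrt{\frac{r\tau}{\epsilon N}},\tau\Big\},\quad
\|E\|_*\lesssim\min\Big\{\frac{r^q}{\epsilon N},\tau\Big\},
\]
with constants depending only on $q$.
\end{cor}
\begin{proof}
Taking a $1/(2q)$-net of the sphere in each factor shows that
$\E\|G\|_{\rm inj}\lesssim\sqrt r$. For $\bC=\sigma^2\bI$, we therefore have
$w_0(K)\lesssim\sqrt r/(N\sigma)$ and $\nu\le2/(N\sigma)$. Theorem~\ref{thm:sup}
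with $t=3$ gives pure privacy for some $\sigma\lesssim\sqrt r/(\epsilon N)$. By
\eqref{eq:close} and Markov's inequality,
$\|\sigma Z\|_{\rm inj}\lesssim r/(\epsilon N)$ with probability at least $0.95$.

Return a symmetric tensor of projective norm at most $\tau$ that is nearest to
$f(\bX)+\sigma Z$ in injective norm. Then
$\|E\|_{\rm inj}\le2\|\sigma Z\|_{\rm inj}$ and
$\|E\|_{\rm inj}\le|E|\le\|E\|_*\le2\tau$. By duality,
$|E|^2\le\|E\|_{\rm inj}\|E\|_*$. Finally, $E$ consists of $r^{q-1}$ fibers, each
of length at most $\|E\|_{\rm inj}$. So $|E|\le r^{(q-1)/2}\|E\|_{\rm inj}$ and
$\|E\|_*\le r^{q-1}\|E\|_{\rm inj}$.
\end{proof}

\subsection{Application II: Continual Counting}
Here one releases online the prefix sums of $x\in\{0,1\}^N$, and neighbors
differ in one bit. Under pure privacy, the best bound we know on the maximum
expected squared error is $(0.0778+o(1))\epsilon^{-2}\log_2^3N$, due to Arkhipov
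and Kalinin \cite{ak}.

\begin{cor}
There is an efficient, unbiased, $(\epsilon,0)$-differentially private counter
whose expected squared error at every step is at most
\[
\Big(\frac2{\pi^2}+o(1)\Big)\frac{\ln^3N}{\epsilon^2}
\le(0.0675+o(1))\frac{\log_2^3N}{\epsilon^2}.
\]
\end{cor}
\begin{proof}
We use the square-root factorization of \cite{fhu}. The prefix-sum matrix is
$\mathbf B^2$, where $\mathbf B$ is lower triangular Toeplitz with coefficients
$4^{-j}\binom{2j}j$. These are at most $(\pi j)^{-1/2}$ for $j\ge1$. So the rows
and columns of $\mathbf B$ have squared length at most $\Gamma=1+(1+\ln N)/\pi$.

Take $\beta=1/\ln^2N$, $\Lambda=\ln(2N/\beta)$ and
$\sigma=\sqrt{2\Gamma\Lambda}/\epsilon$. Apply Theorem~\ref{thm:fin} to the set
$K$ of columns of $\pm\mathbf B/\sigma$. Then $\mathbf Bx+\sigma Z$ is
$(\epsilon,0)$-differentially private, and so is
$\mathbf B^2x+\sigma\mathbf BZ$. The noise is drawn in advance, so the release is
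online. Each coordinate has variance at most
$\sigma^2\Gamma(1+o(1))=(2+o(1))\Gamma^2\ln N/\epsilon^2$.
\end{proof}

\section{Discussion and Future Works}

\subsection{Lower-Order Terms}
The two sides of \eqref{eq:main} have ratio tending to one when
$W_L/(\mu+\mu^2)\to\infty$. We have not optimized $c$, and the lower bound is not
meant for numerical use at everyday values of $\delta$. Likewise, for a flat
spectrum in very high dimension, the exact calibration \eqref{eq:gauss} can beat
Theorem~\ref{thm:up} by a lower-order term. Both conditions depend only on
public parameters, so one can use whichever is better.

\subsection{Computation}
For $\delta>0$, Theorem~\ref{thm:sup} is an existence result. For $\delta=0$, its
density is explicit, but we claim no efficient sampler for general $K$, and in
particular none for tensors. It would be useful to have one whenever linear
functions can be optimized efficiently over $K$.

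\section{Conclusion}
We determined the best privacy available from noise of covariance
$\bP\otimes\bS$, up to an error $O(\mu+\mu^2)$ that is independent of the
dimension and of $\delta$. An explicit mechanism attains it at the sampling cost
of MVG noise. Directional noise, which is of no use to a Gaussian mechanism
under Frobenius sensitivity, becomes useful once the tails are changed. For
structured queries, the corresponding quantity is the width $w_\delta(K)$.

\end{document}
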